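\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cd}{\mathcal{D}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\swo}{\mathsf{SWO}}

\begin{document}

\title{A Nearly Tight Read--Write Tradeoff for\\
Differentially Private Queries on Untrusted Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of answering statistical queries with differential privacy
from a trusted execution environment whose memory addresses are visible.
Consider $T$ online black-box queries, constant accuracy, $n$ records of
$O(\log n)$ bits, and $M$ words of private memory. We show that, up to
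polylogarithmic factors, the optimal number of reads for an algorithm that may
write $W$ cells is
\[
 T/M+(T/M)^2/W .
\]
This holds for constant $\eps\le1$ and inverse-polynomial $\delta\le n^{-2}$,
when $M\gtrsim\log n$, $nM\le T\lesssim n^2/\log^3n$ and $W\gtrsim n\log^3n$.
The first term is what a trusted curator pays, and the second is the price of
visible addresses. The lower bound covers every algorithm that is private
against computationally unbounded observers and makes polynomially many reads
and query evaluations. It allows arbitrary preprocessing, encodings and
adaptive accesses. In particular, there is a workload that a curator answers
with $O(1)$ amortized reads per query, while with visible addresses and nearly
linear read-only storage the average query costs $n/\mathrm{polylog}\,n$ reads.
A two-level sampling algorithm attains the whole tradeoff. We also show that
statistically oblivious sampling admits no such tradeoff between its two known
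extremes.
\end{abstract}

\section{Introduction}

A trusted curator who holds a sensitive dataset can answer queries cheaply by
sampling. It reads a few random records, adds noise to their average, and
benefits from privacy amplification because nobody knows which records it
read. A trusted execution environment (TEE) is meant to stand in for this
curator on a machine that is not trusted. However, the private memory of a TEE
is small, the dataset is stored outside it, and the host sees every address
that it requests.

Sasy and Ohrimenko~\cite{SO19} observed that these addresses expose the sample
and so invalidate amplification. They discussed two remedies. The TEE can scan
the whole dataset for each sample, which needs no writes but very many reads.
Alternatively, it can run their oblivious sampling algorithms, which need few
reads but write out a new copy of the data for every epoch. This leaves open
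what it inherently costs to replace the curator by a TEE. For example, could
the data be encoded once, under a secret key, and then be queried cheaply from
read-only storage until the privacy budget is spent? Could a mechanism that is
not based on sampling do better?

We answer these questions for online black-box statistical queries and
standard (statistical) differential privacy. We first describe the results for
constant accuracy, in the parameter range given in the abstract, and ignoring
logarithmic factors. Precise statements are in \S\ref{sec:results}.

\paragraph{Reads, writes and private memory}
A curator with $M$ words of memory needs $R_0=T/M$ reads to answer $T$ queries,
and it never has to write. We prove that, once addresses are visible, an
algorithm that reads $R$ cells and writes $W$ cells (counting the $n$ cells of
the input) must satisfy
\[
 R\cdot W\ \gtrsim\ R_0^{\,2}.
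\]
Thus an algorithm that matches the curator's reads must write as much as it
reads, and any factor saved in writes is paid in reads. The bound is proved in
the cell-probe model, where a cell may hold any function of the data and of
secret randomness.

The gap is largest for $T\approx n^2$, the number of queries that the Gaussian
mechanism supports. With nearly linear read-only storage, the cost is then
$n/M^2$ reads per query. A TEE with polylogarithmic private memory must
essentially scan the dataset for every query, whatever preprocessing was done.
A constant number of reads per query becomes possible at $M\approx\sqrt n$.

\paragraph{Two-level sampling}
Every point of the tradeoff is attained. The TEE prepares hidden samples that
are too large for its private memory, which we call pools. It scans each pool
many times, and on each scan it keeps a small hidden subsample. The two
remedies above correspond to the smallest and the largest pool size. For
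$T\approx n^2$ both are therefore optimal for the number of writes they make.

\paragraph{Oblivious sampling}
The algorithm reveals that consecutive samples come from a common pool. Some
departure from independent hidden samples is necessary. We prove that a
statistically oblivious generator of independent samples must either write
about as many cells as it outputs records, or pay for a full scan for every $M$
records that it outputs.

\paragraph{Techniques}
We divide the queries into phases of length about $M^2$. The fingerprinting
lemma says that accurate answers are correlated with the records on which the
queries were evaluated. The records carried into a phase in private memory are
too few to bear this correlation without being identified, so most of it
belongs to records decoded from the cells read in the phase. To the extent that
an observer can predict those records, it can concentrate a tracing attack on
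them. To the extent that it cannot, the correlation gives it information about
the contents of the memory. There are only $O(W\log n)$ bits of such
information in the whole execution.

The main difficulty is to define the records decoded from a set of cells when
the encoding is arbitrary. What is decoded can depend on private keys, on
private coins and on the queries, and the addresses can depend on all three.
Our decoding lemma (Lemma~\ref{lem:decode}) nevertheless constructs a small
set, without reference to the private state, the coins or the query values,
that misses only $O(M)$ of the records used in expectation.

\paragraph{Contributions}
\textbf{(i)} We prove a lower bound relating reads, writes and private memory
for differentially private answers to online black-box queries
(Theorem~\ref{thm:lower}).
\textbf{(ii)} We give an algorithm with a fixed access pattern that matches it
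up to polylogarithmic factors in the range above (Theorems~\ref{thm:upper}
and~\ref{thm:tight}).
\textbf{(iii)} We obtain both results for a wide range of accuracies and for
vector queries of bounded dimension, which include noisy gradient queries.
\textbf{(iv)} We prove a write-or-scan dichotomy for statistically oblivious
sampling under arbitrary encodings (Theorem~\ref{thm:sampling}).

\section{Notation and Background}\label{sec:model}

A word is a string of $w$ bits, and a dataset $\cd=(x_1,\dots,x_n)$ is a
sequence of $n$ words. A query is a function $q:\{0,1\}^w\to[-1,1]$, with value
$q(\cd)=\frac1n\sum_iq(x_i)$. We write $\log$ for the binary logarithm. We
assume that $n$ is sufficiently large, and $C$ denotes a sufficiently large
constant.

\textbf{Trusted execution environment.}
External memory consists of one-word cells with one-word addresses. Initially
cell $i$ holds $x_i$ and all other cells hold zero. The algorithm runs a
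preprocessing step and then receives $T$ queries in \emph{requests} of $d$
queries each. It answers a request before seeing the next, so $d=1$ is the
usual online setting. A query is a black box, which the algorithm may evaluate
on words of its choice while the request is pending.

The algorithm has fresh private coins, and it carries $M\ge1$ private words out
of preprocessing and from each request to the next. Any further secrets must be
stored externally. Our lower bounds allow unlimited private workspace and
computation during preprocessing and within a request. Our algorithm respects
its memory bound at all times, with the usual idealization of real arithmetic
and exact sampling of noise and biased coins.

We fix $K=n^{c}$ for an arbitrary integer constant $c\ge5$. The numbers of
queries, of evaluations, and of reads after preprocessing are each less than
$K$. We take $72\log K\le w=O(\log n)$. The universe of records thus has
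polynomial size but is too large for the algorithm to enumerate. Constants may
depend on $c$ and on the constant in $w=O(\log n)$.

\textbf{Cost.}
We let $R$ be the expected number of reads after preprocessing. We let $W$ be
$n$ plus the expected number of writes, including those of preprocessing. Both
are maximized over datasets and query sequences.

\textbf{Differential privacy.}
The \emph{view} $\cv$ consists of the address and type of each access,
interleaved with the request boundaries and the answers. Cell contents are
hidden, which models ideal encryption, and running time is not observed. As
in~\cite{Allen19}, an algorithm is $(\eps,\delta)$-differentially private (DP)
if
\[
 \Pr[\cv(\cd)\in\mathcal E]\le e^\eps\Pr[\cv(\cd')\in\mathcal E]+\delta
\]
for every adaptive analyst, every event $\mathcal E$, and all $\cd,\cd'$ that
differ in one record. A \emph{curator} is an algorithm in the same model whose
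view contains only the answers.

\textbf{Accuracy.}
Let $a_t$ be the answer to $q_t$ and let $\err_t=a_t-q_t(\cd)$. An algorithm is
\emph{$\alpha$-accurate} if, for every dataset, every sequence of queries fixed
in advance, and every $t$,
\[
 \E\exp(\err_t^2/\alpha^2)\le2\qquad\text{and}\qquad|\E\,\err_t|\le1/8 .
\]
For $\alpha\le1/8$ the first condition implies the second. Any algorithm with
$\E|\err_t|\le1/8$ becomes $3$-accurate when its answers are clipped to
$[-1,1]$. Large values of $\alpha$ describe answers that are very noisy but
have little bias, such as the coordinates of a private gradient.

\textbf{Amplification and composition.}
An $\swo$ sample is a uniformly random subset of positions of a given size. It
can be drawn in one pass with $O(1)$ counters, by keeping each item with
probability equal to the number of items still needed divided by the number
still available~\cite{FMR62}. This is called selection sampling. We use two
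standard facts, in which $\mu=\ln(1/\delta_0)\ge1$.
\begin{itemize}
\item[(F1)] Answering $h$ adaptive queries of sensitivity $b$ with independent
Gaussian noise of variance $v$ is $(\rho+2\sqrt{\rho\mu},\delta_0)$-DP, where
$\rho=hb^2/(2v)$~\cite{BS16}. In particular it is $(1,\delta_0)$-DP if
$\rho\le1/(8\mu)$.
\item[(F2)] Suppose that $k$ adaptively chosen $(1,\delta_1)$-DP mechanisms are
run on independent hidden $\swo$ samples of rate $\gamma$. If $\eps\le1$ and
$k\le\eps^2/(32\gamma^2\mu)$, the result is $(\eps,k\delta_1+\delta_0)$-DP.
\end{itemize}
For (F2), each step is $(\ln(1+\gamma(e-1)),\gamma\delta_1)$-DP~\cite{BBG18},
and hence $(2\gamma,\delta_1)$-DP. Advanced composition~\cite{DR14} gives the
parameter $2\gamma\sqrt{2k\mu}+2k\gamma(e^{2\gamma}-1)\le\eps/2+\eps/4$.

\section{The Cost of Privacy with Visible Addresses}\label{sec:results}

All our bounds are expressed in terms of
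\[
 R_0=\frac{T}{\alpha^2M},
\]
which turns out to be the cost for a curator.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eps\le1$, $\delta\le n^{-2}$, $2/\sqrt n\le\alpha\le\sqrt n$,
$d\le\alpha^2M^2$ and $R_0\ge CM\log^2n$. Put $\ell=\log n\cdot\log(2+\alpha)$.
Every $\alpha$-accurate $(\eps,\delta)$-DP algorithm in the model of
\S\ref{sec:model} satisfies
\[
 R=\Omega(R_0/\ell)\qquad\text{and}\qquad R\cdot W=\Omega(R_0^2/\ell^2).
\]
The first bound also holds for curators.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eps,\delta\in(0,1]$ and $\mu=\ln(4T/\delta)$. Suppose that
$\alpha^2M\ge4$, $\alpha^2M^2\ge128\mu$ and
$T\le\eps^2\alpha^2n^2/(2^{20}\mu^3)$. For every integer $B$ with
$M\le B\le\sqrt T/\alpha$ and every request size, there is an $\alpha$-accurate
$(\eps,\delta)$-DP algorithm with $M+O(1)$ private words and
\[
 R=O\Big(\mu R_0\frac BM\Big),\qquad
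 W=O\Big(\Big(n+\mu^2R_0\frac MB\Big)\log n\Big).
\]
Its address sequence is fixed, and it writes only during preprocessing, whose
reads obey the same bound as $W$. Under the same conditions a curator needs
$O(\mu R_0)$ reads and no writes.
\end{theorem}

Together these determine the cost when a curator would read at least one epoch
of data, that is, when $R_0\ge n$.

\begin{theorem}[Tradeoff]\label{thm:tight}
Fix constants $\eps\in(0,1]$ and $c'\ge2$, and let $\delta=n^{-c'}$. Suppose
that $\alpha\le\sqrt n$, $M\ge C(1+\alpha^{-2})$,
$\alpha^2M^2\ge\max\{d,C\log n\}$ and
\[
 \alpha^2Mn\le T\le\frac{\alpha^2n^2}{C\log^3n}.
\]
For every write budget $W\ge Cn\log^3n$, the least number of reads of an
$\alpha$-accurate $(\eps,\delta)$-DP algorithm in the model of
\S\ref{sec:model} is within a factor $O(\log^4n)$ of $R_0+R_0^2/W$.
\end{theorem}

\begin{proof}
The assumptions give $R_0\ge n\ge CM\log^3n$ and $\alpha\ge2/\sqrt n$, so
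Theorem~\ref{thm:lower} applies with $\ell=O(\log^2n)$. For the upper bound,
apply Theorem~\ref{thm:upper} with $M'=\lceil M/2\rceil$ in place of $M$ and
\[
 B=\max\{M',\lceil T/(\alpha^2W')\rceil\},\qquad W'=W/(C\log^3n)\ge n .
\]
Here $\mu=O(\log n)$. Also $B\le\sqrt T/\alpha$, because
$M\le\sqrt T/\alpha\le n/2$. The algorithm writes $O(W'\log^3n)$ cells, which
is within the budget for large $C$, and makes $O((R_0+R_0^2/W')\log n)$ reads.
Its reads and its $TM'$ evaluations each number fewer than $n^5$.
\end{proof}

\begin{table}[t]
\centering\small
\caption{Costs in the range of Theorem~\ref{thm:tight}, without polylogarithmic
factors. The write count includes the input.}\label{tbl:cost}
\begin{tabular}{l||c|c}
\textbf{Method} & \textbf{Reads} $R$ & \textbf{Writes} $W$\\ \hline\hline
Curator (hidden addresses) & $R_0$ & $n$\\ \hline
One scan per sample (baseline in~\cite{SO19}) & $R_0n/M$ & $n$\\
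Stored oblivious samples (approach of~\cite{SO19}) & $R_0$ & $R_0$\\
Two-level sampling, pool size $B$ & $R_0B/M$ & $n+R_0M/B$\\ \hline
Lower bound for all algorithms & $R_0+R_0^2/W$ & $W$
\end{tabular}
\end{table}

\paragraph{TEE vs.\ curator}
Table~\ref{tbl:cost} compares the methods. For a concrete separation, take
constant $\alpha$, $M=\Theta(\log n)$ and $T=\lfloor n^2/\log^4n\rfloor$. A
curator answers from the raw dataset with $O(1)$ amortized reads per query. An
algorithm with visible addresses and $W\le n\,\mathrm{polylog}\,n$ needs
$R/T\ge n/\mathrm{polylog}\,n$.

\paragraph{Differentially private SGD}
Consider gradients in $[-1,1]^d$. A step of noisy SGD~\cite{Abadi16} with batch
size $M$ and a constant noise multiplier answers a request of $d$ queries with
noise $\Theta(\sqrt d/M)$ in each coordinate. For $d\ge M$ it is
$\alpha$-accurate for some $\alpha=\Theta(\sqrt d/M)$ with $d\le\alpha^2M^2$.
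Up to a constant, $R_0$ is then the total number of records sampled in
training. Within its parameter range, Theorem~\ref{thm:lower} thus applies to
any service that returns gradients of this quality for arbitrary per-record
gradient functions. It does not address algorithms that release only a final
model.

\section{Two-Level Sampling Algorithm}\label{sec:alg}

In this section we prove Theorem~\ref{thm:upper}. A hidden sample of $M$
records supports about $\alpha^2M^2$ answers before its members incur constant
privacy loss. A hidden pool of $B$ records supports about $(B/M)^2$ such
samples, and the dataset supports about $(\eps n/B)^2$ pools. The product of
these numbers does not depend on $B$, so the pool size can be chosen to balance
reads against writes.

\paragraph{Preliminaries}
Let $\delta_0=\delta/(4T)$, so that $\mu=\ln(1/\delta_0)$, and set
\[
 h=\Big\lfloor\frac{\alpha^2M^2}{128\mu}\Big\rfloor,\qquad
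 k=\max\Big\{1,\Big\lfloor\frac{B^2}{32M^2\mu}\Big\rfloor\Big\},\qquad
 G=\Big\lceil\frac{T}{kh}\Big\rceil .
\]
These are the numbers of queries per sample, of samples per pool, and of pools.
We have $h\ge\alpha^2M^2/(256\mu)$ and $k\ge B^2/(64M^2\mu)$. Since
$\alpha^2B^2\le T$,
\begin{equation}\label{eq:G}
 G\le\frac{2^{15}\mu^2T}{\alpha^2B^2}\le\frac{\eps^2n^2}{32B^2\mu}.
\end{equation}

\begin{algorithm}[t]
\caption{Two-level sampling with pool size $B$. The algorithm stops after $T$
answers.}\label{alg:two}
\begin{algorithmic}[1]
\STATE Obliviously write $G$ independent $\swo$ samples $P_1,\dots,P_G$ of
$\cd$, each of size $B$\label{line:pools}
\FOR{$g=1,\dots,G$}
 \FOR{$i=1,\dots,k$}
  \STATE Scan all of $P_g$, keeping a fresh $\swo$ sample $\mathsf s$ of size
  $M$ in private memory
  \STATE Answer each of the next $h$ queries $q$ with
  $q(\mathsf s)+\mathcal N(0,\alpha^2/8)$
 \ENDFOR
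\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Description}
The method is given in Algorithm~\ref{alg:two}. Line~\ref{line:pools} is the
task solved in~\cite{SO19}. To avoid pseudorandom permutations and use only
$O(1)$ private words, we implement it by the standard sort-and-scan technique
(see, e.g.,~\cite{GM11}). For each pool, draw $B$ indices from $[n]$ by
selection sampling, and write a tuple (index, destination) for each of them to
consecutive cells. Append one tuple (index, record) for each record. Sort all
tuples by index with a sorting network, placing records first among equal
indices. Scan and rewrite the array, copying the last record seen into each
destination tuple. Finally, sort by destination, placing the original record
tuples last. With a network of size $O(m\log m)$ on $m$
items~\cite{Goodrich14}, this takes $O((n+GB)\log n)$ accesses at fixed
addresses.

\paragraph{Example}
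Ignoring logarithms, let $\alpha=1$, $T=n^2$, $M=n^{1/4}$ and $B=n^{1/2}$.
Storing all samples takes $n^{7/4}$ reads and writes, and scanning the dataset
for each sample takes $n^{5/2}$ reads. Algorithm~\ref{alg:two} takes $n^{3/2}$
writes and $n^2$ reads.

\paragraph{Correctness}
Each $\mathsf s$ is an $\swo$ sample of $\cd$ of size $M$. For a fixed query
the error therefore has mean zero. By Hoeffding's bound for sampling without
replacement~\cite{Hoeffding63}, $\E e^{\theta\,\err}\le e^{\theta^2v/2}$ for
all real $\theta$, where $v=1/M+\alpha^2/8\le3\alpha^2/8$. Averaging this
inequality over $\theta\sim\mathcal N(0,2/\alpha^2)$ gives
$\E\exp(\err^2/\alpha^2)\le(1-2v/\alpha^2)^{-1/2}\le2$.

\paragraph{Security and performance}
The addresses are fixed, so only the answers matter, and we may regard each
pool as drawn when it is first used. Fix an analyst. We consider the three
levels in turn.
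\begin{enumerate}
\item The answers from one sample have sensitivity $2/M$. Hence
$\rho=16h/(\alpha^2M^2)\le1/(8\mu)$ in (F1), and they are $(1,\delta_0)$-DP
with respect to the sample.
\item The answers from one pool are $(1,(k+1)\delta_0)$-DP with respect to the
pool. This is immediate for $k=1$, and otherwise it is (F2) with $\gamma=M/B$.
\item By~\eqref{eq:G} and (F2) with $\gamma=B/n$, all answers together are
$(\eps,(G(k+1)+1)\delta_0)$-DP.
\end{enumerate}
Since $k\le T$, $G\le T$ and $Gk\le T+k$, the last parameter is at most
$4T\delta_0=\delta$.

After preprocessing there are $\lceil T/h\rceil=O(\mu R_0/M)$ scans of $B$
cells. By~\eqref{eq:G}, $GB=O(\mu^2R_0M/B)$, which gives the bound on
preprocessing. A curator takes $B=M$, so that $k=1$, and reads each sample
directly from the dataset. This proves Theorem~\ref{thm:upper}.\qed

\section{Lower Bounds}\label{sec:lower}

We first state the decoding lemma, which concerns neither privacy nor accuracy.
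We then apply it to query answering and to oblivious sampling.

\subsection{Records decoded from a set of cells}\label{sec:decode}

Let $Y$ be a set of $N\le2n$ \emph{identities}. Split each word into an
identity field of $\lceil\log N\rceil$ bits and a key of $u\ge w/2$ bits. A
vector of keys $\kappa=(\kappa_y)_{y\in Y}$ defines the \emph{marked words}
$z_y=(y,\kappa_y)$.

A \emph{procedure} receives a state $s\in\{0,1\}^{Mw}$ and a random tape
$\omega$ with a fixed distribution, and is otherwise deterministic. It may
adaptively \emph{read} an address of a fixed memory $Z$, or \emph{test} whether
a word is marked. Whatever replies it receives, it makes fewer than $K$ reads
and fewer than $K$ tests, and it never tests a word twice. Its \emph{log}
$\sigma$ is the sequence of (address, content) pairs that it reads. We let $H$
be the set of identities whose marked words it tests.

\begin{lemma}[Decoding]\label{lem:decode}
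For every procedure there is a map $(\kappa,\sigma)\mapsto
A(\kappa,\sigma)\subseteq Y$ with $|A(\kappa,\sigma)|\le8|\sigma|$ and the
following property. Let $\kappa$ be uniform, let $s$ and $Z$ be arbitrarily
correlated with $\kappa$ and with each other, and let $\omega$ be independent
of $(\kappa,s,Z)$. Then the log $\sigma$ and the set $H$ of the resulting run
satisfy
\[
 \E\,|H\setminus A(\kappa,\sigma)|\le12M .
\]
\end{lemma}

A standard compression argument would show that $H$ typically has size
$O(|\sigma|+M)$. We need more, namely a single set that is determined without
$s$ and $\omega$ and nearly contains $H$, even though $\sigma$ may be strongly
correlated with both. The proof is in Appendix~\ref{app:decode}.

\subsection{Private query answering}\label{sec:main}

We now prove Theorem~\ref{thm:lower}.

\paragraph{Hard instance}
Let $Y=[n]\times\{0,1\}$, so that $N=2n$. Draw uniform keys $\kappa$ and
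uniform bits $b_1,\dots,b_n$, and set $x_i=z_{(i,b_i)}$. Let
$\rho=\min\{1/2,4\alpha\}$. Independently for each $t\le T$, draw
$p_t\in[-\rho,\rho]$ with density proportional to $1/(1-p^2)$, and then draw
independent signs $Q_{t,y}\in\{-1,1\}$ with mean $p_t$. Define
$q_t(z_y)=Q_{t,y}$, and let $q_t$ vanish on unmarked words. The queries do not
depend on the bits $b_i$ or on the answers. Put
\[
 \xi_{t,y}=Q_{t,y}-p_t,\qquad \lambda=3\ln n,\qquad
 \nu=\rho+\alpha\sqrt{\ln(16+16\alpha)},
\]
and let $\bar a_t$ be the answer $a_t$ clipped to $[-\nu,\nu]$. Note that
$\alpha\le\nu=o(n)$ and $\nu^2\lambda=O(\alpha^2\ell)$.

Order the pairs $(t,y)$ lexicographically. Let $\cg_{t,y}$ consist of $\kappa$,
all of $p=(p_1,\dots,p_T)$, the \emph{entire} view $\cv$, and the entries of
$Q$ that precede $(t,y)$. The next two lemmas are versions of the two standard
halves of the fingerprinting method~\cite{BUV14,DSSUV15}. They are proved in
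Appendix~\ref{app:fp}.

\begin{lemma}\label{lem:fp}
For every $t$, $\ \E\big[\bar a_t\sum_{y}\xi_{t,y}\big]\ge2/5$.
\end{lemma}

\begin{lemma}\label{lem:dp}
Fix $y\in Y$ and $\theta>0$. For each $t$ let $c_t$ be a bounded measurable
function of $\cg_{t,y}$. Then
\[
 \Pr\Big[\sum_tc_t\xi_{t,y}>\frac\theta2\sum_tc_t^2+\frac\lambda\theta\Big]
 \le\frac2{n^2}.
\]
\end{lemma}

\paragraph{Phases}
Let $L$ be the least multiple of $d$ that is at least $2^{17}M^2\nu^2\lambda$.
The assumptions on $d$ and $R_0$ give $L\le2^{18}M^2\nu^2\lambda\le T$. Divide
the queries into $J\le2T/L$ consecutive phases of length $L$, the last possibly
shorter. Phase boundaries are request boundaries.

We regard phase $j$ as a procedure. Its state $s$ and memory $Z$ are those at
the start of the phase. Its tape consists of the coins of the phase and the
entries $Q_{t,y}$ for $t$ in the phase, and is independent of $(\kappa,s,Z)$.
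Writes go to a local buffer. Every read is issued to $Z$, and the reply is
overridden if the address is in the buffer. To evaluate $q_t$ on a word, the
procedure tests the word, or recalls an earlier test of it. It uses $Q_{t,y}$
if the reply is positive and the identity field is some $y\in Y$, and zero
otherwise. The procedure halts before making a $K$th read or a $K$th test,
which does not affect a true run.

Let $H_j$ be the set of identities whose marked words are evaluated in phase
$j$, and let $A_j$ be the set given by Lemma~\ref{lem:decode}. Then
\begin{equation}\label{eq:sizes}
 \sum_j\E|A_j|\le8R,\qquad \E|H_j\setminus A_j|\le12M .
\end{equation}
Let $Z^*$ be the list of the $n$ input words followed by all words ever
written, in order. The view and $Z^*$ determine the memory at all times, and
hence the log of every phase. Therefore
\begin{equation}\label{eq:function}
 \text{each $A_j$ is a function of $(\kappa,\cv,Z^*)$.}
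\end{equation}

\paragraph{Most of the correlation comes from the cells read}
Let $X_{j,y}=\sum_{t\text{ in phase }j}\bar a_t\xi_{t,y}$. By
Lemma~\ref{lem:fp},
\begin{equation}\label{eq:total}
 \sum_j\E\sum_{y\in Y}X_{j,y}\ge2T/5 .
\end{equation}

Identities outside $A_j\cup H_j$ contribute zero to this expectation. To see
this, fix $j$ and $y$, and consider a second run in which evaluations at $z_y$
during phase $j$ return zero. The runs agree until the first such evaluation.
So the event $y\notin A_j\cup H_j$ is the same in both, and on this event their
answers in phase $j$ agree. Given $p$, the entries $Q_{t,y}$ of the phase are
independent of $\kappa$ and of the second run up to the end of the phase. Hence
$\E[\mathbf 1\{y\notin A_j\cup H_j\}X_{j,y}]=0$.

Next put $\Delta=\nu\sqrt{2\lambda L}$. Apply Lemma~\ref{lem:dp} with
$\theta=\sqrt{2\lambda/(\nu^2L)}$, taking $c_t=\bar a_t$ in phase $j$ and
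$c_t=0$ elsewhere. It gives $\Pr[X_{j,y}>\Delta]\le2/n^2$. Always
$X_{j,y}\le2\nu L$. Thus every random set $Y'\subseteq Y$, however it depends
on the run, satisfies
\begin{equation}\label{eq:anyset}
 \E\sum_{y\in Y'}X_{j,y}\le\Delta\,\E|Y'|+8\nu L/n .
\end{equation}
By~\eqref{eq:sizes} and~\eqref{eq:anyset}, the sets $H_j\setminus A_j$
contribute to~\eqref{eq:total} at most
\[
 \frac{2T}L\Big(12M\Delta+\frac{8\nu L}n\Big)
 =24M\nu T\sqrt{\frac{2\lambda}L}+o(T)\le\frac T{10}+o(T).
\]
We conclude that
\begin{equation}\label{eq:Phi}
 \Phi:=\sum_j\E\sum_{y\in A_j}X_{j,y}\ \ge\ T/4 .
\end{equation}

Applying~\eqref{eq:anyset} to $A_j$ gives $\Phi\le8R\Delta+o(T)$. Since
$\Delta=O(M\nu^2\lambda)=O(M\alpha^2\ell)$, we obtain $R=\Omega(R_0/\ell)$. So
far Lemma~\ref{lem:dp} has been used only with coefficients that are functions
of the answers, and~\eqref{eq:function} has not been used. This first bound
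therefore holds for curators as well.

\paragraph{Splitting the correlation}
We now use the addresses. For $t$ in phase $j$, define
\[
 U_{t,y}=\mathbf 1\{y\in A_j\},\qquad \pi_{t,y}=\E[U_{t,y}\mid\cg_{t,y}].
\]
We fix a version of $\pi_{t,y}$ that is an everywhere defined function of
$\cg_{t,y}$ with values in $[0,1]$. It is the observer's prediction of whether
the cells read in the phase yield $z_y$. By~\eqref{eq:sizes},
\begin{equation}\label{eq:Gamma}
 \sum_{t,y}\E\pi_{t,y}=\sum_{t,y}\E U_{t,y}\le\Gamma:=8LR .
\end{equation}
Write $\Phi=\Phi_1+\Phi_2$, where
\[
 \Phi_1=\sum_{t,y}\E[\bar a_t\pi_{t,y}\xi_{t,y}],\qquad
 \Phi_2=\sum_{t,y}\E[\bar a_t(U_{t,y}-\pi_{t,y})\xi_{t,y}] .
\]

\paragraph{The predictable part is limited by privacy}
For each $y$, apply Lemma~\ref{lem:dp} with $c_t=\bar a_t\pi_{t,y}$. Here
$c_t^2\le\nu^2\pi_{t,y}$, and $\sum_tc_t\xi_{t,y}\le2\nu T$ always. Taking
expectations, summing over $y$ and using~\eqref{eq:Gamma}, we get
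$\Phi_1\le\theta\nu^2\Gamma/2+N\lambda/\theta+8\nu T/n$ for every $\theta>0$.
The best choice of $\theta$ gives
\begin{equation}\label{eq:Phi1}
 \Phi_1\le\nu\sqrt{2\Gamma N\lambda}+o(T).
\end{equation}

\paragraph{The unpredictable part is limited by the writes}
We measure information in nats. Let $U$ be a bit with mean $\pi>0$, and let $V$
be a sign. By Pinsker's inequality,
\[
 |\mathrm{Cov}(U,V)|=\pi\,\big|\E[V\mid U=1]-\E V\big|
 \le\pi\sqrt{2\,\mathrm{KL}(P_{V\mid U=1}\,\|\,P_V)}
 \le\sqrt{2\pi\,I(U;V)} .
\]
The resulting bound is trivially true for $\pi=0$. Apply it conditionally on
$\cg_{t,y}$, which determines $\bar a_t$ and $p_t$. The Cauchy--Schwarz
inequality and~\eqref{eq:Gamma} then give
\[
 \Phi_2\le\nu\Big(2\Gamma\sum_{t,y}I(U_{t,y};Q_{t,y}\mid\cg_{t,y})\Big)^{1/2}.
\]
By~\eqref{eq:function}, $U_{t,y}$ is a function of $Z^*$ and $\cg_{t,y}$. Data
processing and the chain rule yield
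\[
 \sum_{t,y}I(U_{t,y};Q_{t,y}\mid\cg_{t,y})
 \le\sum_{t,y}I(Z^*;Q_{t,y}\mid\cg_{t,y})
 =I(Z^*;Q\mid\kappa,p,\cv)\le wW .
\]
The last step holds because the view determines the length of $Z^*$, and the
expected length is at most $W$ words. Therefore
\begin{equation}\label{eq:Phi2}
 \Phi_2\le\nu\sqrt{2\Gamma wW}.
\end{equation}

\paragraph{Conclusion}
Combine~\eqref{eq:Phi}, \eqref{eq:Phi1} and~\eqref{eq:Phi2}. Since $N\le2W$ and
$w=O(\lambda)$,
\[
 T^2=O(\nu^2\lambda\,L\,RW)=O(M^2\nu^4\lambda^2\,RW)=O(M^2\alpha^4\ell^2\,RW).
\]
This is the second bound of Theorem~\ref{thm:lower}.\qed

\paragraph{Observations}
The bound on private memory enters the proof only through~\eqref{eq:sizes}
and~\eqref{eq:function}. Suppose that an algorithm stores only whole records or
dummies externally, carries at most $M$ records between requests, and evaluates
queries only on records that it holds. Then both properties hold with $A_j$
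equal to the set of identities read in the phase. For such algorithms the
theorem remains true with unlimited private bookkeeping, including free secret
random permutations.

For arbitrary encodings, we do not expect the theorem to extend to
computational privacy. Under Ring-LWE, doubly efficient private information
retrieval~\cite{LMW23} fetches hidden records from a read-only encoding of size
$n^{1+\gamma}$, for any constant $\gamma>0$, with polylogarithmically many
probes, up to factors polynomial in the security parameter.

\subsection{Oblivious sampling}\label{sec:sampling}

A \emph{sampler} works in the model of \S\ref{sec:model}. On each of $S/m$
requests it outputs $m$ records from distinct positions of the dataset, and
these outputs are not part of the view. It is \emph{statistically oblivious} if
the following holds for every dataset of distinct records. The joint law of the
view and the samples is within total variation distance $1/10$ of a law in
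which the samples are independent $\swo$ samples, independent of the view.

\begin{theorem}\label{thm:sampling}
Let $m\le M\le n/C$ and $CM\le S<K$. Every statistically oblivious sampler that
outputs $S$ records satisfies
\[
 W=\Omega(S/\log n)\qquad\text{or}\qquad R=\Omega(Sn/M).
\]
\end{theorem}

Both alternatives are nearly attained. Storing the samples as in
\S\ref{sec:alg} costs $O((n+S)\log n)$ accesses, and refilling the private
memory by scans costs $O(Sn/M)$ reads and no writes. For the proof, suppose
that the sampler reads much less than this. By Lemma~\ref{lem:decode}, most
outputs then lie in small sets determined by the keys, the view and $Z^*$. The
outputs are nearly independent of the keys and the view, so $Z^*$ must supply
$\Omega(1)$ bits for each output. The details are in
Appendix~\ref{app:sampling}.

\section{Related work}

Sasy and Ohrimenko~\cite{SO19} proposed the sampling-based query framework that
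we study and gave oblivious algorithms for $\swo$ and Poisson sampling. Their
work contains no lower bounds. Differential privacy of outputs together with
memory accesses was formulated by Allen et al.~\cite{Allen19}, and
differentially oblivious algorithms by Chan et al.~\cite{CCMS19}. Feldman,
McMillan and Talwar~\cite{FMT26} study a different leak, the size of a batch.
Fish, Reyzin and Rubinstein~\cite{FRR20} use subsampling to answer many queries
quickly when accesses are hidden. Algorithm~\ref{alg:two} combines oblivious
sampling with standard amplification and composition theorems.

Lower bounds for oblivious RAM~\cite{GO96,LN18} and for differentially private
RAM~\cite{PY19} are logarithmic and protect an access sequence chosen by the
user; see also~\cite{PPY19}. In our problem the algorithm chooses which records
to use, and only the data must be protected. Halevi and
Kushilevitz~\cite{HK22} study oblivious access to random indices. Boyle and
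Naor~\cite{BN16} and Weiss and Wichs~\cite{WW18} give barriers to
super-constant overhead bounds for offline and for read-only oblivious RAM
under arbitrary encodings. The schemes in those works may write physically as
often as they read, whereas our bound concerns algorithms that write less.
Recent limits on private information retrieval from black-box
cryptography~\cite{LMW25,HPY26} concern retrieval of a chosen record. To our
knowledge, no earlier work gives a tradeoff between reads and writes for
private query answering.

The closest lower bound is that of Dinur, Stemmer, Woodruff and
Zhou~\cite{DSWZ23}. Under a cryptographic assumption, they exhibit a family of
$T$ averages whose efficient private release needs a summary of size about
$\sqrt T$ when the dataset cannot be read again. Their records are keys, and
they show by presampling~\cite{Unruh07} that a short summary compromises few
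keys. Our phase length reflects the same square-root phenomenon, and
Lemma~\ref{lem:decode} plays a similar role in the presence of adaptive reads.
Epasto, Lyu and Manurangsi~\cite{ELM26} prove unconditional space bounds for
private streaming, also applying fingerprinting phase by phase. Dwork, Naor and
Vadhan~\cite{DNV12} bound the number of queries that stateless mechanisms can
answer. Blocki et al.~\cite{BFGM24} and Menart and Nikolov~\cite{MN25} prove
bounds on data and gradient accesses, which are similar in spirit to our bound
for curators. None of these works measures the cost of visible addresses.

Fingerprinting lower bounds for privacy were developed
in~\cite{BUV14,DSSUV15}, and a prior that is uniform in the log-odds, like
ours, appears in~\cite{PTU24}. Division into phases is the classical method for
time--space tradeoffs~\cite{BC82}. The size estimate in Lemma~\ref{lem:decode}
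is a compression argument in the style of~\cite{GT00}.

\appendix

\section{Details of the Decoding Lemma (\S\ref{sec:decode})}\label{app:decode}

We prove Lemma~\ref{lem:decode}. We build $A$ greedily, adding identities
whenever a simulation of the procedure has a noticeable chance of finding many
new marked words. Few additions are possible, since otherwise the keys could be
guessed. We then show that a true run rarely finds what the simulations do not.

Put $r=8M+1$, and recall that $N\le K$. Number the tests of a run
$1,2,\dots$ in order. There are at most $K^i$ subsets of $\{1,\dots,K-1\}$ of
size at most $i$.

\textbf{Simulated runs.}
A \emph{hint} is a pair $(s,F)$, where $s\in\{0,1\}^{Mw}$ and $F$ is a set of
at most $r-1$ test numbers. Given $A\subseteq Y$, a log $\sigma$ of length
$k<K$, a hint $(s,F)$ and a tape $\omega$, the \emph{simulated run} executes
the procedure on $(s,\omega)$ with the following replies.
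\begin{itemize}
\item The $i$th read receives the $i$th content in $\sigma$.
\item A test receives a positive reply exactly when the tested word is in
$\{z_y:y\in A\}$ or the number of the test is in $F$.
\end{itemize}
The run stops when the procedure halts or asks for read $k+1$. The tape
\emph{fits} if the run makes $k$ reads and their addresses are those of
$\sigma$. The simulated run, and whether a tape fits, depend on $\kappa$ only
through the words $z_y$ with $y\in A$.

Call $A$ \emph{closed for $\sigma$} if, for every hint and every set
$Y'\subseteq Y\setminus A$ of size $r$,
\begin{equation}\label{eq:closed}
 \Pr_\omega[\omega\text{ fits and the simulated run tests }z_y
 \text{ for all }y\in Y']\le K^{-4r}\Pr_\omega[\omega\text{ fits}].
\end{equation}

\textbf{Construction.}
Fix $\kappa$. We define $A(\sigma)$ for all logs of length less than $K$, by
induction on the length. Start with the set assigned to $\sigma$ with its last
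pair removed, or with $\emptyset$ if $\sigma$ is empty. While the current set
is not closed for $\sigma$, take the first hint and set $Y'$, in a fixed order,
that violate~\eqref{eq:closed}, and add $Y'$. This terminates because the set
grows. Thus $A(\sigma)$ is closed for $\sigma$, and
$A(\sigma')\subseteq A(\sigma)$ whenever $\sigma'$ is a prefix of $\sigma$.

\textbf{Size.}
For $0\le k<K$ and $1\le j\le N$, consider the following guessing algorithm,
which does not know $\kappa$. It draws a uniform log of length $k$ and starts
with an empty list of words. It then repeats the following $j$ times.
\begin{enumerate}
\item Choose a uniform prefix of the log and a uniform hint.
\item Using the list in place of $\{z_y:y\in A\}$, draw a tape conditioned on
fitting that prefix, and perform the simulated run.
\item Choose a uniform set of $r$ numbers from $\{1,\dots,K-1\}$, and append
the words tested at those numbers.
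\end{enumerate}
It fails if a step is impossible. It succeeds if the list ends up with $jr$
marked words of distinct identities.

The list is independent of $\kappa$, so the success probability averaged over
$\kappa$ is at most $2^{-ujr}$. Call $\kappa$ \emph{good} if, for all $k$ and
$j$, the success probability given $\kappa$ is at most $K^32^{-ujr}$. By
Markov's inequality and a union bound over at most $K^2$ pairs, $\kappa$ is
good with probability at least $1-1/K$.

Let $\kappa$ be good. Suppose that $|\sigma|=k$ and that $A(\sigma)$ was built
by $j\ge1$ additions, counted over all prefixes of $\sigma$. The guessing
algorithm draws $\sigma$ with probability $2^{-2wk}$. Suppose that it has
reproduced the additions so far. It then chooses the next prefix and hint with
probability at least $2^{-Mw}K^{-r}$. Since~\eqref{eq:closed} is violated, its
run tests all marked words of the next set $Y'$ with probability more than
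$K^{-4r}$. It chooses their test numbers with probability at least $K^{-r}$.
Therefore
\[
 2^{-2wk}\big(2^{-Mw}K^{-6r}\big)^j\le K^32^{-ujr}.
\]
We have $u\ge w/2$, $M\le r/8$ and $9\log K\le w/8$. Taking logarithms gives
\[
 2wk\ge jr\Big(u-\frac{Mw}r-9\log K\Big)\ge\frac{jrw}4 .
\]
Hence $|A(\sigma)|=jr\le8k$. We define $A(\kappa,\sigma)=A(\sigma)$ for good
$\kappa$, and $A(\kappa,\sigma)=\emptyset$ otherwise.

\textbf{Coverage.}
Fix $\kappa$, $s$ and $Z$. We show that the true run satisfies
\begin{equation}\label{eq:cover}
 \Pr_\omega\big[\,|H\setminus A(\sigma)|\ge r\,\big]\le2K^{-2}.
\end{equation}
Call a log \emph{consistent} if each of its contents equals the content of $Z$
at the corresponding address. For a consistent log $\tau$ and a set $F$ of at
most $r-1$ test numbers, consider simulated runs with the set $A(\tau)$, the
log $\tau$ and the hint $(s,F)$. Let $\mathsf{Rich}(\tau,F)$ be the set of
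fitting tapes whose run tests at least $r$ marked words with identities outside
$A(\tau)$. Let $\mathsf{Poor}(\tau,F)$ be the set of the other fitting tapes.
Summing~\eqref{eq:closed} over at most $K^r$ sets $Y'$ shows that the rich
tapes carry at most a $K^{-3r}$ fraction of the probability of fitting. Hence
\begin{equation}\label{eq:richpoor}
 \Pr[\mathsf{Rich}(\tau,F)]\le2K^{-3r}\Pr[\mathsf{Poor}(\tau,F)].
\end{equation}

First we show that a tape in the event of~\eqref{eq:cover} is rich for some
$(\tau,F)$. In its true run, let $\sigma_k$ be the log of the first $k$ reads.
Let $H^{(k)}$ be the set of identities found before read $k+1$, or before the
end if there is no such read. Take the least $k$ with
$|H^{(k)}\setminus A(\sigma_k)|\ge r$. Consider the successful tests with
identities outside $A(\sigma_k)$, and let $F$ hold the numbers of the first
$r-1$ of them. The $r$th occurs before read $k+1$. If $k\ge1$, it also occurs
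after read $k$, because
\[
 |H^{(k-1)}\setminus A(\sigma_k)|\le|H^{(k-1)}\setminus A(\sigma_{k-1})|<r .
\]
Until this $r$th test is issued, the simulated run for $(\sigma_k,F)$ receives
the same replies as the true run. So the tape fits, and it belongs to
$\mathsf{Rich}(\sigma_k,F)$.

Next we show that, for fixed $k$ and $F$, a tape is poor for at most $K^{2r-2}$
consistent logs of length $k$. Let $\omega\in\mathsf{Poor}(\tau,F)$. Its
simulated run receives at most $r-1$ false positive replies, since these have
numbers in $F$. It receives at most $r-1$ false negative replies, since the
tape is poor and no word is tested twice. All its reads are answered according
to $Z$, since the tape fits and $\tau$ is consistent. The run can therefore be
recovered from $\omega$ and the set of at most $2r-2$ numbers of its wrongly
answered tests: execute the procedure with memory $Z$ and true test replies,
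flipping the replies at those numbers. Its first $k$ reads determine $\tau$,
which proves the claim. Consequently
\[
 \sum_{\tau\text{ consistent},\ |\tau|=k}\Pr[\mathsf{Poor}(\tau,F)]
 \le K^{2r-2}.
\]

There are $K$ values of $k$ and at most $K^{r-1}$ sets $F$.
By~\eqref{eq:richpoor}, the probability in~\eqref{eq:cover} is at most
$K\cdot K^{r-1}\cdot2K^{-3r}\cdot K^{2r-2}=2K^{-2}$, as claimed.

Finally, $\omega$ is independent of $(\kappa,s,Z)$, so we may
average~\eqref{eq:cover}. Accounting also for keys that are not good,
\[
 \E|H\setminus A(\kappa,\sigma)|\le8M+N(K^{-1}+2K^{-2})\le12M .
\]
This proves Lemma~\ref{lem:decode}.\qed

\section{Details of the Fingerprinting Argument (\S\ref{sec:main})}\label{app:fp}

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
Fix $t$. For $x\in[-\rho,\rho]$, let $g(x)$ be the expectation of $\bar a_t$
when $p_t$ is set to $x$. The run depends on $x$ only through the signs
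$Q_{t,y}$, so $g$ is a polynomial. Differentiating their product law gives
\[
 (1-x^2)\,g'(x)=\E\Big[\bar a_t\sum_y\xi_{t,y}\ \Big|\ p_t=x\Big].
\]
The density of $p_t$ is $1/(2(1-x^2)\operatorname{artanh}\rho)$, and so
\begin{equation}\label{eq:fp}
 \E\Big[\bar a_t\sum_y\xi_{t,y}\Big]
 =\frac{g(\rho)-g(-\rho)}{2\operatorname{artanh}\rho}.
\end{equation}

We show that $|g(x)-x|\le\rho/2$. Set $p_t=x$. Then $q_t(\cd)$ is an average of
$n$ independent signs of mean $x$, so it has mean $x$ and
$\E|q_t(\cd)-x|\le1/\sqrt n\le\rho/8$. Accuracy holds for each fixed dataset
and query sequence, and hence on average. With Jensen's inequality it gives
$|\E\,\err_t|\le\min\{1/8,\alpha\}=\rho/4$. It also gives
$\Pr[|\err_t|>v\alpha]\le2e^{-v^2}$ for all $v\ge0$. For
$\beta=\sqrt{\ln(16+16\alpha)}\ge1$, it follows that
\[
 \E(|\err_t|-\beta\alpha)_+\le\alpha\int_\beta^\infty2e^{-v^2}\,dv
 \le\alpha e^{-\beta^2}=\frac{\alpha}{16(1+\alpha)}\le\frac\rho8 .
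\]
Since $\nu=\rho+\beta\alpha$ and $|x|\le\rho$,
\[
 \E|a_t-\bar a_t|=\E(|a_t|-\nu)_+
 \le\E|q_t(\cd)-x|+\E(|\err_t|-\beta\alpha)_+\le\rho/4 .
\]
Thus $|g(x)-x|\le\rho/2$. The right side of~\eqref{eq:fp} is therefore at least
$\rho/(2\operatorname{artanh}\rho)$, which exceeds $2/5$ for $\rho\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Let $\mathcal E$ be the event in the lemma. It is determined by
$(\kappa,p,Q,\cv)$. Let $i$ be the first coordinate of $y$.

First condition on the value of $b_i$ for which $z_y\notin\cd$. Consider a
modified experiment in which every evaluation at $z_y$ returns zero, while
$\mathcal E$ is still computed from $Q$. In this experiment the queries vanish
on all words with identity $y$, so the run is independent of $\kappa_y$. It
therefore evaluates a query at $z_y$ with probability at most
$K2^{-u}\le n^{-3}$. If it does not, the two experiments coincide.

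In the modified experiment, condition further on $\kappa$, $p$, the view, and
all $Q_{t,y'}$ with $y'\ne y$. The variables $\xi_{1,y},\dots,\xi_{T,y}$ remain
independent and centered, and each lies in an interval of length $2$. The
coefficient $c_t$ depends only on those that precede $\xi_{t,y}$. Applying
Hoeffding's lemma successively gives
\[
 \E\exp\Big(\theta\sum_tc_t\xi_{t,y}-\frac{\theta^2}2\sum_tc_t^2\Big)\le1 .
\]
By Markov's inequality, $\mathcal E$ has probability at most
$e^{-\lambda}=n^{-3}$ in the modified experiment. Hence
$\Pr[\mathcal E\mid z_y\notin\cd]\le2n^{-3}$ in the original one.

Now fix $\kappa$, $p$, $Q$ and all bits other than $b_i$. The two values of
$b_i$ give neighbouring datasets with the same queries, and $\mathcal E$
becomes a fixed set of views. Applying differential privacy and averaging,
\[
 \Pr[\mathcal E\mid z_y\in\cd]\le2e^\eps n^{-3}+\delta\le2n^{-2}.\qedhere
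\]
\end{proof}

\section{Details of the Bound for Oblivious Sampling (\S\ref{sec:sampling})}
\label{app:sampling}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Assume that $R\le c_0Sn/M$ for a sufficiently small constant $c_0$. Let
$Y=[n]$, draw uniform keys, and set $x_i=z_i$. Choose a multiple $L$ of $m$
with $800M\le L\le801M$. Divide the outputs into phases of length $L$ and
discard an incomplete last phase. This leaves $S'\ge S/2$ outputs.

Regard each phase as a procedure, as in \S\ref{sec:main}, that tests each
distinct word it outputs. Let $H_j$ be the set of identities output in phase
$j$. Lemma~\ref{lem:decode} gives sets $A_j$ that satisfy~\eqref{eq:sizes}
and~\eqref{eq:function}. Call $A_j$ \emph{small} if $|A_j|\le n/1000$. By
Markov's inequality, each of the following fails with probability at most
$1/10$.
\begin{enumerate}
\item The list $Z^*$ has at most $10W$ words.
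\item $\sum_j|H_j\setminus A_j|\le120MS'/L\le0.15\,S'$.
\item $\sum_j|A_j|\le80R$. In this case the phases whose set is not small
contain at most $80000RL/n\le0.1\,S'$ outputs.
\end{enumerate}
Under the ideal law, an output repeats an earlier output of its phase with
probability at most $L/n\le1/50$. Under the true law there are therefore at
most $0.2\,S'$ such repeats, except with probability $1/10+1/10$.

It follows that the next event has probability at least $1/2$: there exists a
list $Z'$ of at most $10W$ words such that, when the sets $A_j$ are computed
from $(\kappa,\cv,Z')$, at least $S'/2$ outputs belong to the set of their
phase and that set is small. Here we take all $A_j$ to be empty if the length
of $Z'$ does not agree with the view. The event depends only on $\kappa$, the
view and the samples. Hence it has probability at least $2/5$ under the ideal
law.

Under the ideal law, order each sample at random and fix $\kappa$, $\cv$ and
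$Z'$. Given the earlier outputs, an output is uniform on at least $n-m\ge n/2$
identities. It thus lies in a given small set with probability at most $1/500$.
A union bound over $Z'$ and over sets of at least $S'/2$ positions gives
\[
 \frac25\le2^{10wW+1}\cdot2^{S'}\cdot500^{-S'/2}\le2^{10wW+1-3S'} .
\]
Hence $W=\Omega(S/w)=\Omega(S/\log n)$.
\end{proof}

\end{document}
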